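# A SHORT PROOF OF THE MINIMAX CONSTANT FOR SUBSPACE RECOVERY FROM REPEATED BINARY RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden linear rule, drawn uniformly from an unknown $k$-dimensional subspace of $\mathbb R^d$, labels two Gaussian inputs. Anonymous (2027) found the asymptotic minimax risk of recovering the subspace from $n$ such pairs for all fixed $d>k\ge3$, and showed that a regularized cross-fitted estimator attains it uniformly. We give a shorter proof of both statements, for the same estimator. The likelihood of a pair is an angle, so the triangle inequality bounds every likelihood ratio in terms of one square-integrable function. This bound replaces the separate regularity argument and all derivative estimates for the regularized score. It also lets a two-point inequality replace the local van Trees argument. The same proof shows that the estimator remains optimal with no regularization, including at rank three.

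## 1 INTRODUCTION

Suppose that many binary classification tasks have their parameter vectors in one subspace, and that each task contributes two labeled examples. For Gaussian inputs and uniformly drawn tasks, the best asymptotic accuracy of subspace recovery is known exactly. We ask how little analysis is needed to prove this.

The obstacle is a singular score. The density of a pair vanishes on a set that moves with the subspace. At rank three, the score at a slightly wrong subspace can have infinite variance. We handle this by always integrating a score under its own model and carrying the true law as a likelihood ratio.

**Previous work.** The model, the theorem and the estimator are due to Anonymous (2027), cited below as SR. Its spectral pilot goes back to Gulluk et al. (2021). We know of no proof of the theorem other than that of SR. We keep its symmetry argument, its information integral and its nearest-projector bound for the pilot, and reprove each. Sun et al. (2025) develop general efficiency bounds on manifolds, taking quadratic-mean differentiability as a hypothesis.

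Our statistical tools are classical. The lower bound combines averaging over rotations with the inequality of Chapman and Robbins (1951). For subspaces this method is due to Wahl (2023). Once a $\chi^2$ expansion is available, our inequality (3.4) is the equal-weight case of his Corollary 2. We prove that expansion for this model and derive the inequality directly. Reducing a sample-split one-step estimator to a bias condition and mean-square consistency of the score follows Schick (1986) and Klaassen (1987). We check consistency by Riesz's argument from convergence of norms (see van der Vaart, 1998, Proposition 2.29).

**Our results.** We prove all of Theorem 3.2 of SR without using any of its lemmas. The new ingredient is the pointwise likelihood-ratio bound in Theorem 3.1(a). Table 1 shows how the proofs differ. The cutoff need not be smooth or even continuous, and Corollary 4.2 removes it altogether, a case that SR leaves open.

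Table 1: Corresponding steps in the two proofs.

| Step | SR | This paper |
|---|---|---|
| Regularity | Unitary representation, Bochner integrals, product chart | Triangle inequality, dominated convergence |
| Lower bound | Graph chart and its metric, local prior, matrix van Trees | Random rotation, Cauchy–Schwarz |
| Score at the pilot | Two derivatives of the truncated field along geodesics | Change of measure, Fatou's lemma |
| Final projection | Resolvent contour integral, fourth moments | Trace inequality, uniform integrability |

## 2 Model and preliminaries

Fix $d>k\ge3$ and put $m=k(d-k)$. Write $\mathcal P$ for the set of rank-$k$ orthogonal projectors on $\mathbb R^d$. Norms and inner products of vectors and matrices are Euclidean (Frobenius).

Under $\mathbb P_P$, a pair $Z=(X,Y,X',Y')$ is generated from independent $X,X'\sim N(0,I_d)$ and an independent hidden unit vector $\tau$, uniform in the range of $P$. The labels are $Y=\operatorname{sgn}(\tau^\top X)$ and $Y'=\operatorname{sgn}(\tau^\top X')$. The data are $n$ independent pairs $Z_1,\dots,Z_n$. Set

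$$L(Q,P)=\frac{\|Q-P\|^2}{2k}=1-\frac{\langle Q,P\rangle}{k},\qquad R_n^*(d,k)=\inf_{\widehat P}\sup_{P\in\mathcal P}\mathbb E_PL(\widehat P,P),$$

where $\widehat P$ ranges over all measurable, possibly randomized, $\mathcal P$-valued estimators.

Let $\mu$ be the law of a pair with Gaussian inputs and independent fair labels. Put $z=YX/\|X\|$, $z'=Y'X'/\|X'\|$ and $K(r)=\frac2\pi\arcsin r$. To $Q\in\mathcal P$ attach

$$u=\|Qz\|^2,\qquad v=\|Qz'\|^2,\qquad r=\frac{z^\top Qz'}{\sqrt{uv}},\qquad \theta=\angle(Qz,-Qz')=\frac\pi2+\arcsin r .$$

**Proposition 2.1 (The likelihood is an angle).** *The density of one pair under $\mathbb P_Q$, relative to $\mu$, is*
$$g_Q=2\theta/\pi=1+K(r).$$
*Under $\mu$, the variables $u,v,\theta$ are independent, $u$ and $v$ are $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, and $\theta$ has density proportional to $\sin^{k-2}\theta$ on $(0,\pi)$.*

*Proof.* Fix the inputs and a candidate pair of labels. These labels occur when $\tau$ has positive inner product with both $Qz$ and $Qz'$. In the plane of those two vectors, this condition defines a wedge of angle $\theta$. The projection of $\tau$ on the plane has uniform direction. The labels therefore have probability $\theta/(2\pi)$, against $1/4$ under $\mu$.

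Under $\mu$, the vectors $z,z'$ are independent and uniform on the sphere. Hence $Qz,Qz'$ have independent uniform directions in the range of $Q$, independent of their lengths, and the stated laws follow. □

Let $\Pi_Q(H)=QH(I-Q)+(I-Q)HQ$. Define the score $W_Q$ and its envelope $G_Q$ by

$$\Gamma_Q=\frac{zz'^\top+z'z^\top}{\sqrt{uv}}-r\Big(\frac{zz^\top}u+\frac{z'z'^\top}v\Big),\qquad W_Q=\frac{K'(r)}{g_Q}\,\Pi_Q(\Gamma_Q),\qquad G_Q=\frac{u^{-1/2}+v^{-1/2}}{g_Q}.$$

Almost surely, $(u,v,r)$ lies in $\Omega=(0,1]^2\times(-1,1)$. Elsewhere set $W_Q=0$. A *weight* is a measurable function $w:\Omega\to[0,1]$. In a product with $W_Q$, it is evaluated at the triple attached to $Q$. Put

$$J(w)=\frac{\mathbb E_Q[w\|W_Q\|^2]}{2m}.$$

Rotating the inputs by $U\in O(d)$ preserves $\mu$ and carries $\mathbb P_Q$ to $\mathbb P_{UQU^\top}$. If $Q$ is also replaced by $UQU^\top$, then $u,v,r$ are unchanged and $W_Q$ is conjugated by $U$. In particular, $J(w)$ and the moments $\mathbb E_QG_Q^p$ do not depend on $Q$.

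## 3 Fisher information and minimax risk

Let $R$ have the law of $r$ under $\mu$, so that $R$ is symmetric and $R^2\sim\mathrm{Beta}(\frac12,\frac{k-1}2)$. Define

$$\mathcal I_k=\frac{8F_k}{\pi^2k(k-2)},\qquad F_k=\mathbb E\frac1{1-K(R)^2}. \tag{3.1}$$

**Theorem 3.1 (Envelope, regularity and information).** *Let $P,Q\in\mathcal P$ and $\delta=\|P-Q\|$.*

*(a) We have $\mathbb E_QG_Q^p<\infty$ for $0<p<k$. Almost everywhere,*
$$\|W_Q\|\le G_Q,\qquad |g_P/g_Q-1|\le2\delta\,G_Q .$$

*(b) There is a bounded nondecreasing function $\omega$, depending only on $d,k$, such that $\omega(0+)=0$ and*
$$\big\|g_P/g_Q-1-\tfrac12\langle W_Q,P-Q\rangle\big\|_{L^2(\mathbb P_Q)}\le\delta\,\omega(\delta).$$

*(c) We have $J(1)=\mathcal I_k\in(0,\infty)$. For every weight $w$ and symmetric matrix $H$,*
$$\mathbb E_Q[wW_Q]=0,\qquad \tfrac12\mathbb E_Q\big[wW_Q\langle W_Q,H\rangle\big]=J(w)\,\Pi_Q(H).$$

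*Proof outline.* Replacing $Q$ by $P$ turns the two projected inputs through angles at most $\pi\delta/\sqrt u$ and $\pi\delta/\sqrt v$. This gives the ratio bound. Part (b) is then dominated convergence, and (c) follows from symmetry. Appendix A contains the full proof. □

**Theorem 3.2 (Minimax risk; Theorem 3.2 of SR).** *For all fixed $d>k\ge3$,*
$$\lim_{n\to\infty}nR_n^*(d,k)=\frac{d-k}{\mathcal I_k}. \tag{3.2}$$
*For the estimator $\widehat P_{\rm eff}$ of SR, defined in Section 4,*
$$\sup_{P\in\mathcal P}\Big|n\,\mathbb E_PL(\widehat P_{\rm eff},P)-\frac{d-k}{\mathcal I_k}\Big|\longrightarrow0. \tag{3.3}$$

**The lower bound.** After a random rotation, the bias of any estimator is determined by its risk. Appendix B combines this with Cauchy–Schwarz to obtain, for every $n$,

$$R_n^*(d,k)\ge\frac{d-k}{n\mathcal I_k+2d}. \tag{3.4}$$

Thus (3.2) follows from (3.3), which we take up next.

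## 4 Asymptotically optimal estimators

For symmetric $M$, let $\mathrm{Top}_k(M)$ be the projector on $k$ leading eigenvectors. It maximizes $\langle\,\cdot\,,M\rangle$ over $\mathcal P$, so it is a point of $\mathcal P$ nearest to $M$. At each use, ties may be broken by any measurable function of $M$ and $n$. Write $\mathrm{Exp}_Q(D)=e^{[D,Q]}Qe^{-[D,Q]}$.

Choose weights $w_n$ and constants $c_n>0$, and put $V_Q=w_nW_Q$. Divide the sample into halves $A,B$ of sizes $a=\lfloor n/2\rfloor$ and $b=n-a$. Define

$$Q_A=\mathrm{Top}_k\Big(\sum_{j\in A}(z_jz_j'^\top+z_j'z_j^\top)\Big),\qquad D_A=\frac1{bc_n}\sum_{j\in B}V_{Q_A}(Z_j),\qquad C_A=\mathrm{Exp}_{Q_A}(D_A).$$

Define $Q_B,D_B,C_B$ by exchanging the halves and their sizes. The estimator is

$$\widehat P=\mathrm{Top}_k\big(\tfrac bnC_A+\tfrac anC_B\big). \tag{4.1}$$

**Proposition 4.1 (Linear expansion).** *Assume that*

*(i) on each compact subset of $\Omega$, $w_n=1$ for all large $n$;*

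*(ii) for all large $n$, $w_n=0$ wherever $G_Q>n$;*

*(iii) $c_n\to\mathcal I_k$.*

*Then*
$$\sup_{P\in\mathcal P}\;n\,\mathbb E_P\Big\|\widehat P-P-\frac1{n\mathcal I_k}\sum_{j=1}^nW_P(Z_j)\Big\|^2\longrightarrow0. \tag{4.2}$$

The proof is in Appendix C. Note that (i) gives $J(w_n)\to\mathcal I_k$ by dominated convergence.

**Risk of the estimator.** The estimator $\widehat P_{\rm eff}$ is (4.1) with

$$w_n=\chi(u/h_n)\,\chi(v/h_n)\,\chi\big((1-r^2)/h_n\big),\qquad c_n=J(w_n),\qquad h_n=\frac1{16+\log(n+1)}.$$

Here $\chi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. SR interpolates with a particular polynomial, but the choice plays no role here.

Condition (i) holds because $h_n\to0$, and (iii) follows. Where $w_n>0$, we have $u,v\ge h_n$ and $\theta\ge\sin\theta=\sqrt{1-r^2}\ge\sqrt{h_n}$. There $G_Q\le\pi/h_n$, which gives (ii).

By Theorem 3.1(c), the linear term in (4.2) has mean squared norm $2m/(n\mathcal I_k)$. The triangle inequality in $L^2$ gives $n\mathbb E_P\|\widehat P_{\rm eff}-P\|^2\to2m/\mathcal I_k$ uniformly in $P$. Dividing by $2k$ proves (3.3), and with it Theorem 3.2. □

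**Corollary 4.2 (No regularization).** *The estimator (4.1) with $w_n\equiv1$ and $c_n=\mathcal I_k$ also satisfies (4.2), and hence (3.3).*

The corollary is proved in Appendix C.5 and is not needed for Theorem 3.2.

## 5 Concluding remarks

The role of the rank is visible in the moments of one function. Since $G_Q$ has moments of all orders below $k$, its square is integrable when $k\ge3$. Our bound on the variance at a wrong pilot involves its cube, which just fails to be integrable at $k=3$. This agrees with the infinite-variance example of SR. The observations responsible are too rare to affect a bounded loss at order $1/n$.

Like the original theorem, ours keeps $d$ and $k$ fixed. SR also bounds the remainder in its own expansion by $Ch_n^{-32}/n^2$ in mean square. That rate is not part of the theorem, and we do not reprove it.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or refereed.

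## A LIKELIHOOD AND REGULARITY

We prove Theorem 3.1. By rotation, take $Q=\mathrm{diag}(I_k,0)$. Write $z=(\sqrt u\,s,\eta)$ and $z'=(\sqrt v\,s',\eta')$, where $s,s'$ are unit vectors in $\mathbb R^k$, so that $r=s^\top s'$. The matrix $W_Q$ is symmetric with zero diagonal blocks. Since $K'(r)=2/(\pi\sqrt{1-r^2})$, its lower-left block is

$$S=\frac2{\pi g_Q}\Big(\frac{\eta f^\top}{\sqrt u}+\frac{\eta'f'^\top}{\sqrt v}\Big),\qquad f=\frac{s'-rs}{\sqrt{1-r^2}},\quad f'=\frac{s-rs'}{\sqrt{1-r^2}}. \tag{A.1}$$

Both $f$ and $f'$ are unit vectors.

### A.1 THE ENVELOPE

By Proposition 2.1,
$$\mathbb E_QG_Q^p=\mathbb E_\mu(u^{-1/2}+v^{-1/2})^p\cdot\mathbb E_\mu(2\theta/\pi)^{1-p}.$$
For $p<k$, both $u^{(k-p)/2-1}$ and $\theta^{k-p-1}$ are integrable at zero, so both factors are finite. Also, (A.1) gives $\|W_Q\|=\sqrt2\|S\|\le(2\sqrt2/\pi)G_Q\le G_Q$.

Nonzero vectors satisfy $\angle(x_1,x_2)\le\pi\|x_1-x_2\|/\|x_1\|$. This is trivial if the quotient is at least one. Otherwise the angle is acute and its sine is at most the quotient. The triangle inequality for angles now gives

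$$|g_P-g_Q|\le\frac2\pi\big\{\angle(Qz,Pz)+\angle(Qz',Pz')\big\}\le2\delta\,(u^{-1/2}+v^{-1/2}).$$

Dividing by $g_Q$ proves (a).

### A.2 DIFFERENTIABILITY OF THE LIKELIHOOD RATIO

Put $\Delta=P-Q$. Expanding $P^2=P$ gives $\Delta^2=(I-Q)\Delta(I-Q)-Q\Delta Q$. Up to sign, these are the two diagonal blocks of $\Delta$. Hence

$$\|\Delta-\Pi_Q(\Delta)\|=\|\Delta^2\|\le\delta^2. \tag{A.2}$$

Fix a pair with $(u,v,r)\in\Omega$. The function $M\mapsto z^\top Mz'/\sqrt{(z^\top Mz)(z'^\top Mz')}$ on symmetric matrices is smooth near $Q$, with gradient $\Gamma_Q/2$ at $Q$. By the chain rule and (A.2),

$$\delta^{-1}\big(g_P/g_Q-1-\tfrac12\langle W_Q,\Delta\rangle\big)\longrightarrow0\qquad\text{as }P\to Q.$$

By (a), this expression is at most $3G_Q$ in absolute value, and $G_Q\in L^2(\mathbb P_Q)$ because $k\ge3$. Dominated convergence gives the same limit in $L^2(\mathbb P_Q)$. Let $\omega(t)$ be the supremum of its $L^2$ norm over $0<\|P-Q\|\le t$, with $\omega(0)=0$. This function is bounded and, by rotation, independent of $Q$. This proves (b).

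### A.3 FISHER INFORMATION

Signed permutations of the first $k$ coordinates, or of the last $d-k$, preserve $\mathbb P_Q$ and $w$. They permute the columns or rows of $S$ and change their signs. Under the measure $w\,d\mathbb P_Q$, the $m$ entries of $S$ therefore integrate to zero, are pairwise orthogonal, and have a common second moment. That moment is $J(w)$. Since $\frac12\langle W_Q,H\rangle=\langle S,H_{21}\rangle$, both identities in (c) follow.

The cross term in $\|S\|^2$ is odd in $\eta$ and integrates to zero. As $\|\eta\|^2=1-u$, Proposition 2.1 gives

$$mJ(1)=\mathbb E_\mu\big[g_Q\|S\|^2\big]=\frac8{\pi^2}\;\mathbb E_\mu\frac{1-u}u\;\mathbb E\frac1{1+K(R)}=\frac8{\pi^2}\cdot\frac{d-k}{k-2}\cdot F_k .$$

The last step averages over $R$ and $-R$. Thus $J(1)=\mathcal I_k$, which is positive by (3.1) and finite by (a). □

## B PROOF OF THE LOWER BOUND

Let $\widehat P$ be any estimator, and let $U$ be an independent Haar-distributed element of $O(d)$. Define $T=U^\top\widehat P(UZ_1,\dots,UZ_n)\,U$, where $U$ acts on the inputs. The risk of $T$ at $P$ is the average risk of $\widehat P$ at $UPU^\top$. It is therefore a constant $\rho$, no larger than the maximal risk of $\widehat P$.

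By invariance of Haar measure, $\mathbb E_PT$ commutes with every orthogonal matrix that commutes with $P$. So it acts as a scalar on the range of $P$ and as a scalar on the kernel. The relations $\operatorname{tr}\mathbb E_PT=k$ and $\langle\mathbb E_PT,P\rangle=k(1-\rho)$ determine both scalars:

$$\mathbb E_PT=\gamma P+\frac{k\rho}{d-k}I,\qquad\gamma=1-\frac{d\rho}{d-k}. \tag{B.1}$$

Take $Q=\mathrm{diag}(I_k,0)$ and $i\le k<\alpha$. Obtain $P$ from $Q$ by turning $e_i$ toward $e_\alpha$ through an angle $t$. Then $P-Q=t(e_ie_\alpha^\top+e_\alpha e_i^\top)+O(t^2)$. Theorem 3.1(b,c) gives $\mathbb E_Q(g_P/g_Q-1)^2=\mathcal I_kt^2+o(t^2)$. For fixed $n$, the likelihood ratio $\Lambda$ of the sample thus satisfies

$$\mathbb E_Q(\Lambda-1)^2=\big(1+\mathcal I_kt^2+o(t^2)\big)^n-1=n\mathcal I_kt^2+o(t^2).$$

Independent randomization does not alter $\Lambda$. By (B.1),

$$\gamma P_{\alpha i}=\mathbb E_PT_{\alpha i}-\mathbb E_QT_{\alpha i}=\mathbb E_Q[T_{\alpha i}(\Lambda-1)].$$

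Apply Cauchy–Schwarz and let $t\to0$ to get $\gamma^2\le n\mathcal I_k\,\mathbb E_QT_{\alpha i}^2$. Sum over the $m$ choices of $(\alpha,i)$, using $\sum T_{\alpha i}^2\le\frac12\|T-Q\|^2=kL(T,Q)$. The result is

$$n\mathcal I_k\,\rho\ge(d-k)\gamma^2\ge d-k-2d\rho,$$

which proves (3.4). □

## C PROOF OF THE UPPER BOUND

We prove Proposition 4.1. The construction (4.1) commutes with rotations, except that a rotation may change the tie rules. Those rules are arbitrary and may depend on $n$, so any sequence of true projectors can be rotated to a constant one. It therefore suffices to prove (4.2) at one fixed $P$. Unmarked expectations are under this $P$, and $n$ is large.

For sequences of random matrices or scalars, write $E_n\approx E_n'$ if $n\mathbb E\|E_n-E_n'\|^2\to0$. Call $E_n$ *tame* if $n\|E_n\|^2$ is uniformly integrable. Tameness is preserved by sums, bounded multiples, domination in norm, and $\approx$. We use two standard facts.

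**(T1)** The mean of $N\ge n/3$ independent copies of a fixed centered square-integrable matrix is tame. Indeed, $N\|\text{mean}\|^2$ converges in law by the central limit theorem and has the same expectation as its limit. For nonnegative variables this implies uniform integrability (Billingsley, 1999, Theorem 3.6).

**(T2)** If $t_n\ge0$ is tame and $\phi$ is bounded and measurable with $\phi(0+)=0$, then $t_n\phi(t_n)\approx0$. Indeed, $nt_n^2\phi(t_n)^2$ is uniformly integrable and tends to zero in probability.

### C.1 THE PILOT

Given $\tau$, the vectors $z,z'$ are independent and uniform on the hemisphere centered at $\tau$. Their mean is $\beta\tau$ for some $\beta=\beta(d)>0$. Hence $\mathbb E[zz'^\top]=\lambda P$ with $\lambda=\beta^2/k$.

Let $M_A=(2a\lambda)^{-1}\sum_{j\in A}(z_jz_j'^\top+z_j'z_j^\top)$. Since $Q_A$ is a nearest projector to $M_A$,

$$\delta_A:=\|Q_A-P\|\le2\|M_A-P\|.$$

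By (T1), $\delta_A$ is tame. In particular, $\mathbb E\delta_A=O(n^{-1/2})$.

### C.2 THE SCORE AT A WRONG SUBSPACE

Fix $Q$, and put $\delta=\|P-Q\|$ and $\nu(Q)=\mathbb E_PV_Q=\mathbb E_Q[V_Q\,g_P/g_Q]$. Insert the expansion of $g_P/g_Q$ from Theorem 3.1(b). By part (c), its constant term contributes zero and its linear term contributes $J(w_n)\Pi_Q(P-Q)$. Cauchy–Schwarz on the remainder, together with (A.2), gives

$$\|\nu(Q)-J(w_n)(P-Q)\|\le\sqrt{2m\mathcal I_k}\;\delta\,\omega(\delta)+\mathcal I_k\delta^2. \tag{C.1}$$

Let $\kappa=\mathbb E_QG_Q^{8/3}$, which is finite since $8/3<k$. By Theorem 3.1(a) and condition (ii),

$$\mathbb E_P\|V_Q\|^2\le\mathbb E_Q\|W_Q\|^2+2\delta\,\mathbb E_Q\big[G_Q^3\mathbf 1\{G_Q\le n\}\big]\le2m\mathcal I_k+2\kappa\,\delta\,n^{1/3}. \tag{C.2}$$

### C.3 THE CORRECTION

Let $Z$ be a fresh pair, and put $V=V_{Q_A}(Z)$ and $W=W_P(Z)$. For almost every $Z$, the map $Q\mapsto W_Q(Z)$ is continuous at $P$. By (i), it agrees with $V_Q(Z)$ on a fixed neighborhood of $P$ for all large $n$. Thus $V\to W$ in probability.

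By (C.2) and $\mathbb E\delta_A=O(n^{-1/2})$, we have $\limsup\mathbb E\|V\|^2\le2m\mathcal I_k=\mathbb E\|W\|^2$. Fatou's lemma, applied to $2\|V\|^2+2\|W\|^2-\|V-W\|^2\ge0$, then yields

$$\varepsilon_n:=\mathbb E\|V-W\|^2\longrightarrow0.$$

Let $\overline W_B=b^{-1}\sum_{j\in B}W_P(Z_j)$. Given the half $A$, the matrix $c_nD_A-\overline W_B$ is an average of $b$ independent copies of $V-W$, whose conditional mean is $\nu(Q_A)$. Therefore

$$\mathbb E\|c_nD_A-\overline W_B-\nu(Q_A)\|^2\le\varepsilon_n/b=o(1/n).$$

By (C.1) and (T2), it follows that $c_nD_A\approx\overline W_B+J(w_n)(P-Q_A)$. Both $\overline W_B$ and $P-Q_A$ are tame, and both $c_n$ and $J(w_n)$ tend to $\mathcal I_k$. So $D_A$ is tame and $Q_A+D_A\approx P+\overline W_B/\mathcal I_k$. The same holds with the halves exchanged, whence

$$\widetilde P:=\tfrac bn(Q_A+D_A)+\tfrac an(Q_B+D_B)\;\approx\;P+\frac1{n\mathcal I_k}\sum_{j=1}^nW_P(Z_j). \tag{C.3}$$

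### C.4 THE FINAL PROJECTION

It remains to show that $\widehat P\approx\widetilde P$. The matrix $M=\frac bnC_A+\frac anC_B$ has eigenvalues $1\ge\ell_1\ge\dots\ge\ell_d\ge0$, with sum $k$. Hence

$$\begin{aligned}\|\widehat P-M\|&\le\sum_{i\le k}(1-\ell_i)+\sum_{i>k}\ell_i=2\big(k-\langle\widehat P,M\rangle\big)\\&\le2\big(k-\langle P,M\rangle\big)=\tfrac bn\|C_A-P\|^2+\tfrac an\|C_B-P\|^2.\end{aligned} \tag{C.4}$$

Put $t_n=\delta_A+\delta_B+\|D_A\|+\|D_B\|$, which is tame.

Suppose that $t_n\le1$. Since $[[D_A,Q_A],Q_A]=\Pi_{Q_A}(D_A)=D_A$, the exponential series gives $C_A=Q_A+D_A+O(t_n^2)$, and likewise for $C_B$. Thus $M=\widetilde P+O(t_n^2)$, and (C.4) gives $\widehat P=M+O(t_n^2)$. If instead $t_n>1$, then trivially $\|\widehat P-\widetilde P\|\le2\sqrt k+t_n$.

In both cases, $\|\widehat P-\widetilde P\|$ is at most a fixed constant times $t_n\min(t_n,1)$. By (T2), $\widehat P\approx\widetilde P$. Together with (C.3), this proves Proposition 4.1. □

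### C.5 THE UNREGULARIZED ESTIMATOR

We prove Corollary 4.2, again at a fixed $P$. Proposition 4.1 applies to $w_n=\mathbf 1\{G_Q\le n\}$ and $c_n=\mathcal I_k$, because $G_Q$ is a continuous function of $(u,v,r)\in\Omega$. With the same tie rules, this estimator equals the unregularized one unless some pair has envelope above $n$ at the pilot from the other half. By Theorem 3.1(a),

$$\mathbb P_P(G_Q>n)\le\mathbb E_Q\big[(1+2\delta G_Q)\mathbf 1\{G_Q>n\}\big]\le\kappa\big(n^{-8/3}+2\delta\,n^{-5/3}\big).$$

Average over the pilot and sum over the $n$ pairs. The two estimators differ with probability $O(n^{-7/6})=o(1/n)$. Their squared distance is at most $2k$, so (4.2) passes from one to the other. □
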